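# Continuous Upper Confidence Trees without Polynomial Exploration – Consistency and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double progressive widening is the standard way to run Upper Confidence Trees (UCT) with infinitely many states and actions. Its known consistency proof requires a polynomial exploration bonus, a bounded horizon and a quantitative hypothesis on the action sampler. We show that none of the three is needed. The algorithm is consistent, with stretched-exponential confidence, under the usual logarithmic bonus and even with no bonus at all. This holds in every process that stops uniformly, cyclic or not. We then determine what the bonus is good for. The worst-case rate is polynomial if and only if the bonus is. With the logarithmic bonus and horizon $H$, it is an explicit power of the $(H-1)$-fold iterated logarithm. Finally, when transitions have finitely many outcomes, widening the actions removes the tower of exponentials from which UCT suffers.

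**Keywords:** Upper Confidence Trees, Progressive Widening, Consistency Proof, Logarithmic Exploration, Unbounded Horizon

## 1 State of the Art and Outline

UCT [9] selects actions by adding a logarithmic bonus to their average rewards. Double progressive widening [5] adapts it to continuous problems by letting the number of sampled actions and successor states grow with the number of visits. In applications it is commonly run with the logarithmic bonus [5, 14].

The theory covers a different bonus. Auger, Couëtoux and Teytaud [2] proved consistency with a polynomial one, and left two questions open:

1. Can such results be obtained without polynomial exploration?
2. Can cyclic processes with unbounded horizon be handled?

Later analyses of continuous tree search also use polynomial bonuses [6, 10, 11], and there is a known reason. The regret of a logarithmic bandit may have only polynomial tails [1], which breaks the induction on depth [13]. The logarithmic bonus also makes UCT need a tower of exponentials of episodes on some deterministic trees [4, 12].

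We answer both questions, by showing that widening is itself a source of exploration. A random node averages many independent searches, so it concentrates however badly each of them does. A decision node starts many independent searches, and it suffices that one of them has an average reward which *never* falls below a good level.

For one-step bandits with independent rewards, this last idea is due to Bayati et al. [3]; see also [15] for reduced exploration with infinitely many arms. Our task is to show that an entire adaptive search tree has this property with positive probability, and to find that probability. Our lower bound uses the chain of [4], where we must now also rule out lucky subtrees. It is a lower bound for the algorithm only: at a fixed horizon, non-adaptive planners such as sparse sampling [8] have polynomial rates.

Sections 2 and 3 specify the setting and the algorithm, and Section 4 states the results. Sections 5, 6 and 7 prove consistency and the upper bounds. Section 8 proves the lower bounds, Section 9 treats finite branching, and Section 10 concludes.

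## 2 Specification of the Setting

As in [2], *decision nodes* $z$ alternate with *random nodes* $w=(z,a)$, starting from a root $r$. Nodes are histories, so the underlying process may have cycles. Some decision nodes are leaves and carry a reward in $[0,1]$. The planner can call an action sampler at a decision node and a simulator at a random node. Calls use independent randomness.

The optimal value $V^*$ equals the reward at a leaf. Elsewhere,
$$V^*(z)=\sup_a V^*(z,a),\qquad V^*(w)=\mathbb E\,V^*(z'),\tag{1}$$
where $z'$ is the successor of $w$. All value functions are assumed measurable. An action is *$\Delta$-optimal* if $V^*(z,a)\ge V^*(z)-\Delta$.

**Horizon.** The process has *horizon $H$* if every leaf comes after exactly $H$ decisions. The *height* of a decision node is then the number of decisions left.

In general, let $s_d(u)$ be the largest probability, starting from $u$, of not having stopped at depth $d$. Formally, $s_d$ is $0$ at leaves, is $1$ at the other decision nodes reached after $d$ decisions, and obeys the recursion (1) above them. The process *stops uniformly* if $s_d(r)\to0$.

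This covers bounded horizons, and cyclic processes whose expected duration is bounded over all strategies. It also covers discounting by $\gamma$, in the usual form where each step stops with probability $1-\gamma$ and then pays its own reward.

**Hypotheses on the sampler.** We use two, each required at every non-leaf decision node.

- **(S)** For every $\Delta>0$, the sampled action is $\Delta$-optimal with positive probability.
- **(R)** For every $\Delta\in(0,1]$, this probability is at least $\theta\Delta^p$, where $\theta\in(0,1]$ and $p>1$ are fixed.

(R) is the regularity hypothesis of [2]. (S) only says that good actions can be drawn, with no uniformity over nodes.

## 3 Specification of the Algorithm

The parameters are $\alpha,\beta\in(0,1)$ and a non-decreasing *exploration function* $f\ge0$. We always assume that
$$f(n)=O(n^{1-\alpha-\eta})\quad\text{for some }\eta\in(0,1-\alpha).$$
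This allows $f=0$, $f(n)=A\log n$, and $f(n)=n^e$ with $e<1-\alpha$.

Write $S_m(u)$ for the total reward of the first $m$ episodes through $u$, and $\hat V_m(u)=S_m(u)/m$. Each episode goes from the root to a leaf as follows.

> **At the $n$-th visit of a decision node.** If $\lfloor n^\alpha\rfloor>\lfloor (n-1)^\alpha\rfloor$, call the sampler and go to a new child. Otherwise go to the child $w$ with the largest *score*
> $$\hat V_m(w)+\sqrt{f(n)/m},$$
> where $m$ is its current number of visits.
>
> **At the $n$-th visit of a random node.** If $\lfloor n^\beta\rfloor>\lfloor (n-1)^\beta\rfloor$, call the simulator and go to a new child. Otherwise go to the least visited child.
>
> **Output after $n$ episodes.** The estimate $\hat V_n(r)$ and the action $a_n$ of the most visited child of $r$.

Ties go to the oldest child. Every call creates a separate child, even if its result has been seen before. When the horizon is $H$, the *last layer* of random nodes calls the simulator at every visit, as in [2]. All other random nodes are called *widened*. Under uniform stopping every episode ends almost surely, since it follows the sampler once it leaves the finite stored tree.

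Decisions inside a subtree depend only on that subtree. We may therefore draw all children of all nodes in advance, which defines $S_m(u)$ for every $m$. The children of a node, together with their sequences $(S_m)_m$, are then independent and identically distributed.

## 4 Main Results

**Definition 1 (after [2]).** A property is *exponentially sure* (e.s.) in $n$ if it fails with probability at most $C\exp(-n^c)$, for some $C,c>0$.

The letters $C,c$ denote positive constants that may change from line to line. The error of the algorithm is
$$\mathrm{Err}_n=\max\{|\hat V_n(r)-V^*(r)|,\ V^*(r)-V^*(r,a_n)\}.$$

**Theorem 1 (Consistency needs no exploration).** *Assume (S) and uniform stopping. For all $\alpha,\beta,f$ as above, including $f=0$, and every $\varepsilon>0$,*
$$\mathrm{Err}_n\le\varepsilon\quad\text{e.s. in }n.$$
*In particular, $\mathrm{Err}_n\to0$ almost surely.*

Let $\mathcal E_H(n)$ be the supremum of $\mathbb E\,\mathrm{Err}_n$ over processes of horizon $H$ satisfying (R). Write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and put
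$$b=\frac{\beta}{1-\beta},\qquad \sigma=\max\left\{\frac{2(\alpha+b)}{1-\alpha},\ \frac{pb}{\alpha}\right\}.$$

**Theorem 2 (Exact rate of logarithmic exploration).** *Let $H\ge2$ and $f(n)=A\log n$ with $A>0$. Then*
$$\mathcal E_H(n)=\big(\log^{(H-1)}n\big)^{-1/\sigma+o(1)}.$$
*For every other $f$, including $f=0$, we have $\mathcal E_H(n)=O\big((\log^{(H-1)}n)^{-c}\big)$ for some $c>0$.*

For example, $\alpha=\beta=\frac12$, $p=2$ and $H=3$ give the rate $(\log\log n)^{-1/6+o(1)}$. The logarithmic bonus does not save a single iteration of the logarithm over greedy selection.

**Theorem 3 (When the rate is polynomial).**

*(a) Let $H\ge2$. Then $\mathcal E_H(n)=O(n^{-c})$ for some $c>0$ if and only if $f(n)\ge n^e$ for some $e>0$ and all large $n$.*

*(b) Fix a process of horizon $H$ satisfying (R), in which every non-optimal action loses at least some fixed $\Delta>0$. Then for every $f$, including $f=0$, there are $C,c>0$ such that $\mathrm{Err}_n\le Cn^{-c}$ e.s. in $n$.*

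For the last result, random nodes behave as in ordinary UCT: they call the simulator at every visit and merge equal successors. Decision nodes are unchanged. We call this the *merged variant*.

**Theorem 4 (Widening removes the tower).** *There is a $C$, depending only on $\alpha,f,p$, with the following property. Assume horizon $H$, (R), and at most $B$ outcomes per transition. If $\varepsilon\in(0,\frac12]$ and*
$$\log n\ge B^{H-1}(H/\varepsilon)^C\log(2/\theta),$$
*then the merged variant has $\mathrm{Err}_n\le\varepsilon$ with probability at least $1-1/n$.*

On the deterministic chain of depth $H$, UCT with $f(n)=2\log n$ needs a tower of $\Omega(H)$ exponentials to find the best leaf [4, 12]. With the same score and a uniform sampler, Theorem 4 returns the best action after $\exp(H^{O(1)})$ episodes.

The proofs rest on the following quantity.

**Definition 2.** The *shortfall* of a node $u$ at level $v$ is
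$$R(u,v)=\sup_{m\ge0}\,(mv-S_m(u)).$$
We say that $u$ *holds* $v$ if $R(u,v)=0$, that is, if $\hat V_m(u)\ge v$ for all $m\ge1$.

Fix a depth $d$ and put $W^\pm=V^*\pm s_d$ on the nodes up to that depth. For horizon $H$ we take $d=H$, so that $W^\pm=V^*$.

**Definition 3 (Induction properties).**

- A node $u$ satisfies *Low* if, for every $v<W^-(u)$, it holds $v$ with positive probability and $\liminf_m\mathbb E\hat V_m(u)\ge v$.
- A layer satisfies *Up* if $\hat V_m(u)\le W^+(u)+Cm^{-c}$ e.s. in $m$, with the same constants for all its nodes.

We also put
$$\psi(n)=n^\alpha+\sqrt{n^{1+\alpha}f(n)}=O(n^{1-\eta/2}).$$
For $\delta>0$, let $N=N(\delta)$ be the least positive integer such that $\psi(n)\le\delta n$ for all $n\ge N$. Since $\psi$ increases, $\psi(n)\le\delta n+\delta N$ for all $n$. The number $N$ is at most polynomial in $1/\delta$, and $N=\delta^{-2/(1-\alpha)+o(1)}$ when $f(n)=A\log n$.

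We use Hoeffding's inequality [7] in its maximal form. If the increments of a martingale started at $0$ lie in intervals of lengths $c_i$, it reaches $x>0$ with probability at most $\exp(-2x^2/\sum c_i^2)$.

## 5 From Decision Nodes to Random Nodes

Let $w$ be a random node with children $z_1,z_2,\dots$, and let $n_i$ be the count of $z_i$ after $n$ visits of $w$. Then $S_n(w)=\sum_iS_{n_i}(z_i)$.

### 5.1 Random Nodes Concentrate Whatever Happens below Them

**Lemma 1.** *The counts are deterministic and satisfy $3n^{1-\beta}\ge n_1\ge n_2\ge\cdots$. For any fixed set $I$, the sum $\sum_{i\in I}S_{n_i}(z_i)$ exceeds its mean by $xn$ with probability at most $\exp(-2x^2n^\beta/3)$. The same bound holds for downward deviations.*

*Proof.* In the last layer all nonzero counts are $1$. At a widened node, the tie rule preserves the order of the counts. An old child chosen at visit $t$ is the least visited of $\lfloor t^\beta\rfloor\ge t^\beta/2$ children, so it had at most $2t^{1-\beta}$ visits. This bounds $n_1$. Hence $\sum n_i^2\le3n^{2-\beta}$, and Hoeffding's inequality applies to the independent variables $S_{n_i}(z_i)\in[0,n_i]$. □

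The next lemma is a classical fact about random walks.

**Lemma 2.** *Let $Y_i\in[0,1]$ be i.i.d. with mean $\mu$, and let $\delta\in(0,1]$. With probability at least $\delta$, we have $Y_1+\dots+Y_k\ge k(\mu-\delta)$ for all $k$.*

*Proof.* We may assume $\mu\ge\delta$. Put $X_i=\mu-\delta-Y_i\ge-1$ and $Z=\sup_{k\ge0}\sum_{i\le k}X_i$. By Hoeffding's inequality, $Z$ is integrable. We have $Z=(X_1+Z')^+$, where $Z'\ge0$ has the law of $Z$. Taking expectations gives $\delta=\mathbb E(X_1+Z')^-\le\mathbb P(Z=0)$. □

Since the counts are non-increasing in $i$, summation by parts shows that, with probability at least $\delta$,
$$\sum_in_iV^*(z_i)\ge n(V^*(w)-\delta)\quad\text{for all }n.\tag{2}$$

### 5.2 Consistency of Random Nodes

**Lemma 3.** *Low and Up pass from a layer of decision nodes to the random nodes above it.*

*Proof.* Note that $W^\pm(w)=\mathbb E\,W^\pm(z_1)$.

*Up.* The hypothesis gives $\mathbb E\hat V_m(z_1)\le W^+(w)+Cm^{-c}$ with $c\le1$. At a widened node, concavity yields
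$$\mathbb E\hat V_n(w)-W^+(w)\le\frac Cn\sum_{i\le n^\beta} n_i^{1-c}\le Cn^{-c(1-\beta)}.$$
In the last layer there is no bias. Now apply Lemma 1 with $x=n^{-\beta/4}$.

*Low.* Let $v<v'<W^-(w)$. By Fatou's lemma, $\liminf_m\mathbb E\hat V_m(z_1)>v'$. So there is an $L$ with $\mathbb ES_m(z_1)\ge mv'-L$ for all $m$, and in the last layer we can take $L=0$. Thus $\mathbb E\hat V_n(w)\ge v'-Ln^{\beta-1}$, which proves the claim on means.

With positive probability $W^-(z_1)>v'$, so a child holds $v'$ with some probability $\pi>0$. Condition on the event, of probability $\pi^K$, that the first $K$ children hold $v'$. Then
$$S_n(w)-nv'\ge Z_n:=\sum_{i>K}\big(S_{n_i}(z_i)-n_iv'\big).$$
The variables $Z_n$ are independent of this event, vanish for $n\le K$, and have mean at least $-Ln^\beta$. For $K$ large and $n>K$, Lemma 1 gives
$$\mathbb P\big(Z_n<-(v'-v)n\big)\le\exp\big(-(v'-v)^2n^\beta/6\big).$$
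For $K$ large, these bounds sum over $n>K$ to less than $1$. So $w$ holds $v$ with positive probability. □

*Remark.* Implementations often revisit a uniformly random child instead of the least visited one. The counts are then independent of the subtrees, and they are all $O(n^{1-\beta})$ e.s. by a Chernoff bound. Conditioning on them, the proof of Lemma 3 still applies. So Theorem 1 also holds for that rule.

### 5.3 Shortfall of Random Nodes

**Lemma 4.** *Let $w$ be widened, $\varepsilon>0$, $\delta\in(0,1]$ and $T\ge N$. Write $R(z)=R(z,V^*(z)-\varepsilon)$ and $v=V^*(w)-\varepsilon-8\delta$. Suppose that $\|R(z)\|_2\le\delta T$ for every possible successor $z$.*

*(a) With probability at least $\delta/2$, we have $R(w,v)\le6\delta T^{1+b}$.*

*(b) Suppose also that $\mathbb P(R(z)=0)\ge q^{N^\alpha}$ and $\mathbb P(R(z)\le\delta N)\ge q$ for every such $z$. Then $w$ holds $v$ with probability at least $\frac\delta2\,q^{N^{\alpha+b}+T^b}$.*

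*Proof.* Condition on a sequence of successor states satisfying (2). The variables $R_i=R(z_i)$ remain independent, and
$$nv-S_n(w)\le\sum_{i\le n^\beta}R_i-7\delta n.\tag{3}$$

Let $G_K$ be the event that $\sum_{K<i\le k}R_i\le6\delta Tk$ for all $k$. If it fails at some $k\in(2^{j-1},2^j]$, then $\sum_{K<i\le2^j}R_i$ exceeds its mean by more than $2\delta T2^j$. By Chebyshev's inequality this has probability at most $2^{-j}/4$. Summing over $j\ge0$ gives $\mathbb P(G_K)\ge\frac12$.

(a) On $G_0$, the right side of (3) is at most $6\delta Tn^\beta-7\delta n$. This is negative unless $n^{1-\beta}<T$, that is, unless $n^\beta<T^b$.

(b) Require three independent events:

- $R_i=0$ for $i\le N^b$;
- $R_i\le\delta N$ for $N^b<i\le T^b$;
- $G_{\lfloor T^b\rfloor}$.

Their joint probability is at least $\frac12q^{N^{\alpha+b}+T^b}$. The second group of children appears in (3) only when $n^{1-\beta}>N$, and it then contributes at most $\delta Nn^\beta\le\delta n$. The remaining children appear only when $n^{1-\beta}>T$, and they contribute at most $6\delta n$. So (3) is never positive. □

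## 6 From Random Nodes to Decision Nodes

Let $z$ be a non-leaf decision node. Time is counted in visits of $z$.

### 6.1 One Reliable Child Is Enough

**Lemma 5.** *Let $v_1\le v_2\le\dots\le1$, possibly random. Suppose that whenever visit $t$ is decided by the scores, the largest score is at least $v_t$. Then $S_n(z)\ge\sum_{t\le n}v_t-\psi(n)$ for all $n$.*

*Proof.* Take a child $w$ with $m$ visits by time $n$, the last at time $t$. If $m\ge2$, that visit was decided by the scores, so $S_{m-1}(w)\ge(m-1)v_t-\sqrt{(m-1)f(t)}$. Hence
$$S_m(w)\ge mv_t-1-\sqrt{mf(n)},$$
which is also true for $m=1$. By monotonicity, $mv_t$ is at least the sum of $v_s$ over the times $s$ at which $w$ was visited. Sum over the at most $n^\alpha$ children and use the Cauchy–Schwarz inequality. □

**Corollary 1.** *Let $v\le1$ and $\delta>0$.*

*(i) A child created by time $t_0$ with $R(w,v)\le f(t_0)$ has score at least $v$ at all later times. If there is such a child, then $S_n(z)\ge nv-t_0-\psi(n)$ for all $n$.*

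*(ii) If the first child holds $v$, then $R(z,v-\delta)\le\delta N$. If moreover $S_n(z)\ge nv$ for $n\le N$, then $z$ holds $v-\delta$. Both conditions are met when the first $\lfloor N^\alpha\rfloor$ children hold $v$.*

*Proof.* We may assume $v\ge0$. In (i),
$$\hat V_m(w)\ge v-\min\{1,f(t_0)/m\}\ge v-\sqrt{f(t_0)/m}.$$
Apply Lemma 5 with $v_t=0$ up to $t_0$ and $v_t=v$ afterwards. For (ii), apply it with $v_t=v$ throughout. □

### 6.2 Consistency of Decision Nodes

Put $\ell=\lfloor n^{1-\alpha-\eta/2}\rfloor$. Call a child *heavy* if it receives more than $\ell$ of the first $n$ visits. The other children receive at most $n^{1-\eta/2}$ visits in total. For $n\ge2$ the most visited child is heavy.

**Lemma 6.** *Suppose that the layer below $z$ satisfies Up. There are $C,c>0$, depending only on $\alpha$, $f$ and the constants in Up, such that the following hold.*

*(a) Outside an event of probability at most $C\exp(-n^c)$, we have $\hat V_n(z)\le W^+(z)+Cn^{-c}$.*

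*(b) Let $v\le1$, and suppose that a new child has $R(w,v)\le f(\ell)$ with probability at least $\pi$. Outside a further event of probability at most $\exp(-\pi\lfloor\ell^\alpha\rfloor)$,*
$$\hat V_n(z)\ge v-Cn^{-c},\qquad W^+(w)\ge v-Cn^{-c}\ \text{ for every heavy child }w.$$

*Proof.* By a union bound it is e.s. in $n$ that, for each of the first $\lfloor n^\alpha\rfloor$ children,
$$\hat V_m(w)\le W^+(w)+C\ell^{-c}\quad\text{for all }m\in[\ell,n].\tag{4}$$
We have $W^+(w)\le W^+(z)$, and the non-heavy children have total weight at most $n^{-\eta/2}$. This gives (a).

Outside the further event, a child with $R(w,v)\le f(\ell)$ is created by time $\ell$. Corollary 1(i) then bounds $\hat V_n(z)$ from below. A heavy child was last selected after time $\ell$, by its score, with a count $m\ge\ell$. So $\hat V_m(w)+\sqrt{f(n)/\ell}\ge v$. Combine this with (4) and $f(n)/\ell=O(n^{-\eta/2})$. □

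**Lemma 7.** *Under (S), Low and Up together pass from a layer of random nodes to the decision nodes above it.*

*Proof.* Up is Lemma 6(a). Let $v<v'<W^-(z)$. Since $W^-(w)\ge V^*(w)-s_d(z)$, hypothesis (S) gives $W^-(w)>v'$ with positive probability. So a new child holds $v'$ with some probability $\pi>0$. Corollary 1(ii), with $\delta=v'-v$, shows that $z$ holds $v$ with positive probability. Lemma 6(b) gives the claim on means. □

### 6.3 Shortfall of Decision Nodes

**Lemma 8.** *Let $v\le1$. Suppose that a new child has $R(w,v)\le\rho$ with probability at least $q$, and that $f(t_1)\ge\rho$. Then*
$$\|R(z,v-\delta)\|_2\le\delta N+t_1+Cq^{-1/\alpha},$$
*where $C$ depends only on $\alpha$. If $\rho=0$, we may take $t_1=1$, and in addition*
$$\mathbb P\big(R(z,v-\delta)=0\big)\ge q^{N^\alpha},\qquad\mathbb P\big(R(z,v-\delta)\le\delta N\big)\ge q.$$

*Proof.* The index $I$ of the first such child is dominated by a geometric variable of parameter $q$. So its creation time $\lceil I^{1/\alpha}\rceil$ has $L^2$ norm at most $Cq^{-1/\alpha}$. Apply Corollary 1(i) with $t_0=\max\{t_1,\lceil I^{1/\alpha}\rceil\}$. The last two bounds follow from Corollary 1(ii). □

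## 7 Base Step and Conclusion of the Upper Bounds

### 7.1 Proof of Theorem 1

Choose $d\ge1$ with $s_d(r)\le\varepsilon/4$. Low and Up are trivial at leaves. They are also trivial at the other nodes of depth $d$, where $W^-\le0$ and $W^+\ge1$. Lemmas 3 and 7 carry them to the root.

As in Lemma 7, a new child of $r$ holds $v=W^-(r)-\varepsilon/4$ with a positive probability independent of $n$. By Lemma 6, it is e.s. in $n$ that
$$|\hat V_n(r)-V^*(r)|\le\varepsilon/2+Cn^{-c}\quad\text{and}\quad W^+(r,a_n)\ge v-Cn^{-c}.$$
Since $s_d(r,a_n)\le s_d(r)$, the second bound gives $V^*(r,a_n)\ge V^*(r)-3\varepsilon/4-Cn^{-c}$. Almost sure convergence follows from the Borel–Cantelli lemma. □

From now on we assume horizon $H$ and (R). We take $\delta\le\frac12$ and put $\kappa=\theta\delta^{p+1}$. The constants in Up do not depend on the process. So if a new child of $r$ has $R(w,V^*(r)-\varepsilon)\le f(\ell)$ with probability at least $\pi$, Lemma 6 gives, uniformly over processes,
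$$\mathbb P\big(\mathrm{Err}_n>\varepsilon+Cn^{-c}\big)\le C\exp(-n^c)+\exp(-\pi\lfloor\ell^\alpha\rfloor).\tag{5}$$

### 7.2 Nodes of Height One

The exact exponent requires a sharper form of Lemma 8 at the bottom of the tree.

**Lemma 9.** *If $f(n)=A\log n$ and $z$ has height $1$, then*
$$\|R(z,V^*(z)-2\delta)\|_2\le\delta\,(N+C\delta^{-p/\alpha}).$$

*Proof.* Each child $w$ yields i.i.d. rewards of mean $V^*(w)$. Call it *optimistic* if
$$mV^*(w)-S_m(w)\le\sqrt{mf(\max\{m,t_0\})}\quad\text{for all }m.$$
Apply Hoeffding's inequality on each block $2^j\le m<2^{j+1}$. Whatever the action, optimism fails with probability at most $\sum_{j\ge0}\max\{2^j,t_0\}^{-A}$. Fix $t_0$ so that this is at most $\frac12$. After time $t_0$, an optimistic child has score at least $V^*(w)$.

For $t>t_0$, let $v_t$ be the largest $V^*(w)$ among optimistic children created before time $t$. Put $v_t=0$ if there is none or if $t\le t_0$. Let $U_x$ be the number of times $t$ with $v_t<V^*(z)-x$. A new child is $x$-optimal and optimistic with probability at least $\theta x^p/2$. As in Lemma 8, this gives $\|U_x\|_2\le Cx^{-p/\alpha}$. By Lemma 5,
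$$R(z,V^*(z)-2\delta)\le\delta N+\sum_t\big(V^*(z)-\delta-v_t\big)^+=\delta N+\int_\delta^1U_x\,dx.$$
Conclude by Minkowski's inequality, using $p/\alpha>1$. □

### 7.3 Upper Bounds in Theorem 2

Define
$$q_1=\kappa,\qquad T_h=N+C\delta^{-1}q_h^{-1/\alpha},\qquad q_{h+1}=\frac\kappa2\,q_h^{\,N^{\alpha+b}+T_h^b}.\tag{6}$$
We claim that a new child of a node $z$ of height $h$ holds $V^*(z)-(10h-1)\delta$ with probability at least $q_h$.

For $h=1$ this follows from (R) and Lemma 2. If it is true for $h$, Lemma 8 supplies the hypotheses of Lemma 4(b) with $\varepsilon=10h\delta$, $q=q_h$ and $T=T_h$. Requiring also that the sampled action be $\delta$-optimal gives the claim for $h+1$.

When $f(n)=A\log n$, Lemma 9 lets us use $T_1=N+C\delta^{-p/\alpha}$ in (6). With $x_h=\log(1/q_h)$, we get
$$x_2=\log(2/\kappa)+(N^{\alpha+b}+T_1^b)\log(1/\kappa)\le\delta^{-\sigma+o(1)}\qquad(\delta\to0).$$
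Since $q_h\le\delta$, the numbers $N$, $1/\kappa$ and $T_h$ are at most $q_h^{-C}$. So $x_{h+1}\le\exp(Cx_h)$. By induction, $x_H=o\big(\exp^{(H-2)}(\delta^{-\sigma'})\big)$ for every $\sigma'>\sigma$.

Take $\delta=(\log^{(H-1)}n)^{-1/\sigma'}$. Then $q_H=n^{-o(1)}$, and (5) gives $\mathcal E_H(n)=O(\delta)$.

For any other $f$, (6) gives $x_2\le\delta^{-C}$, and the same argument applies. □

### 7.4 Upper Bounds in Theorem 3

(a) Suppose $f(n)\ge n^e$ for large $n$. We claim that, for some constant $C_h$, a new child of a node $z$ of height $h$ satisfies
$$R\big(w,V^*(z)-(10h-1)\delta\big)\le\delta^{-C_h}$$
with probability at least $\kappa/2$. The case $h=1$ was seen above. Given the claim for $h$, Lemma 8 applies with $t_1$ polynomial in $1/\delta$. So Lemma 4(a) applies with $T$ polynomial in $1/\delta$, and together with (R) it gives the claim for $h+1$.

Take $\delta=n^{-c'}$, with $c'>0$ so small that $\delta^{-C_H}\le f(\ell)$ and $\kappa\lfloor\ell^\alpha\rfloor\ge n^{c'}$ for large $n$. Then (5) gives a polynomial rate.

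(b) Fix $\delta$ with $10H\delta\le\Delta/2$. The numbers $q_h$ of (6) are then positive constants. By Lemma 6(b) it is e.s. in $n$, uniformly in $z$, that every heavy child of $z$ has $V^*(w)>V^*(z)-\Delta$. Hence $V^*(w)=V^*(z)$ for these children.

The proof of Up now works with the inequality reversed. The argument of Lemma 3 is symmetric. In Lemma 6(a) the only asymmetric step was $V^*(w)\le V^*(z)$ for heavy children, which is now an equality. So $|\hat V_n(r)-V^*(r)|\le Cn^{-c}$ and $a_n$ is optimal, e.s. in $n$. □

## 8 Lower Bounds

We use a chain of decision nodes $z_H,\dots,z_1$, all of value $1$.

- At $z_1$, a *good* action pays $1$ and a *bad* action pays $1-D$.
- At $z_h$ for $h\ge2$, the sampler draws *stop* or *go*, each with probability $\frac12$. Stopping pays a fixed reward in $[\frac12,1)$, and going leads to a copy of $z_{h-1}$.

Payments are delayed by dummy steps until depth $H$. One may attach an irrelevant uniform label to every action and state, so that no two draws coincide. Hypothesis (R) holds at $z_h$ for $h\ge2$. It holds at $z_1$ if the good action has probability at least $D^p$.

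Call a node *$(L,g,\lambda)$-slow* if $\mathbb P(\hat V_m>1-g)\le e^{-\lambda}$ for every integer $m\in[L,8L]$.

**Lemma 10 (A slow last step).** *For large $L$, the node $z_1$ can be chosen to satisfy (R) and to be*

- *(A) $(L,\ cL^{-\alpha/p},\ 24)$-slow, for any $f$;*
- *(B) $(L,\ cL^{-(1-\alpha)/2},\ L^\alpha/64)$-slow, if $f$ is not identically zero.*

*Proof.* (A) Give the good action probability $q=e^{-24}(8L)^{-\alpha}$, and put $D=q^{1/p}$. With probability at least $1-e^{-24}$, it is not drawn in the first $8L$ visits.

(B) Choose $f_0>0$ with $f(t)\ge f_0$ for large $t$. Give each action probability $\frac12$, and put $D=\sqrt{f_0}\,(8L)^{-(1-\alpha)/2}$.

Fix $m\in[L,8L]$. By time $m/4$ there are $k\ge m^\alpha/8$ children. At least $k/4$ of them are bad, except with probability $e^{-k/8}\le e^{-L^\alpha/64}$. We show that bad children then receive at least $m/512$ visits, so that $\hat V_m\le1-D/512$.

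We may assume that good children receive at least $m/2$ visits. Then one of them receives at least $m^{1-\alpha}/4$ visits after time $m/4$. At the last of these it had the largest score, with a count $j\ge m^{1-\alpha}/9$. Comparing scores, the count $j'$ of any bad child present at that time satisfies
$$\frac1{\sqrt{j'}}\le\frac D{\sqrt{f_0}}+\frac1{\sqrt j}\le4m^{-(1-\alpha)/2}.$$
So at least $m^\alpha/32$ bad children have at least $m^{1-\alpha}/16$ visits each. □

**Lemma 11 (Slow children are abandoned).** *Let $z_{h-1}$ be $(L,g,\lambda)$-slow, with $L\ge2$ and $\lambda\ge24$. Let stopping at $z_h$ pay $1-g/8$, and put $M=\lceil(2L)^{1+b}\rceil$. Suppose that*
$$n^{1-\alpha}\ge2M,\qquad f(n)<Mg^2/64.$$
*Then, outside an event of probability at most $n\exp(-\lambda M^\beta/24)+2^{-\lfloor M^\alpha\rfloor}$, we have $\hat V_n(z_h)\le1-g/16$ and the most visited child of $z_h$ is a stop child.*

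*Proof.* Consider a go child $w$ after exactly $M$ visits. We have $2L\le M^{1-\beta}\le2L+1$, so by Lemma 1 its children have counts at most $8L$. Those with count below $L$ take at most $LM^\beta\le M/2$ visits.

Call one of the others *lucky* if its average exceeds $1-g$. If $\hat V_M(w)>1-g/4$, lucky children take more than $M/4$ visits, so there are more than $M^\beta/12$ of them. By independence and a union bound over subsets, this has probability at most
$$2^{M^\beta}e^{-\lambda M^\beta/12}\le e^{-\lambda M^\beta/24}.$$

So, outside the stated event, every go child created by time $n$ has $\hat V_M(w)\le1-g/4$, and a stop child exists by time $M$. Up to time $n$, a go child with count $M$ has score below $1-g/8$, so it is not selected again. Go children therefore take at most $Mn^\alpha\le n/2$ visits. The most visited child has at least $n^{1-\alpha}>M$ visits, so it is a stop child. □

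**Lower bound in Theorem 2.** If $\sigma=2(\alpha+b)/(1-\alpha)$, use (B) and put $\omega=\alpha+b$. Otherwise $p/\alpha>2$; use (A) and put $\omega=b$. In both cases $z_1$ is $(L_1,g_1,\lambda_1)$-slow, and direct substitution gives
$$g_1\asymp L_1^{-\omega/\sigma},\qquad L_1g_1^2\ge c,\qquad\min\{L_1^{1+b}g_1^2,\ \lambda_1L_1^b\}\ge cL_1^\omega.\tag{7}$$

Fix $\zeta\in(0,1)$. Define
$$L_H=n,\qquad L_h=(\log L_{h+1})^{2/b}\ \ (2\le h<H),\qquad L_1=(\log L_2)^{(1+\zeta)/\omega},$$
and $g_h=16^{1-h}g_1$. For large $n$, all the $L_h$ are large and they increase with $h$.

We show by induction that $z_{h+1}$ is $(L_{h+1},g_{h+1},24)$-slow. Apply Lemma 11 to $z_{h+1}$, with any number of visits in $[L_{h+1},8L_{h+1}]$. The number $M$ is polylogarithmic in $L_{h+1}$, so the first condition holds. Moreover,
$$\min\{Mg_h^2,\ \lambda M^\beta\}\ge c(\log L_{h+1})^{1+\zeta}.$$
For $h=1$ this is (7). For $h\ge2$, both terms are at least $cL_h^b$, because $L_hg_h^2\ge c$. So the second condition holds and the exceptional probability tends to $0$. This completes the induction.

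Finally, $\log L_2\asymp\log^{(H-1)}n$. With probability tending to $1$, both the estimate and the recommended action at $r=z_H$ are wrong by at least
$$g_H\ge c\,(\log^{(H-1)}n)^{-(1+\zeta)/\sigma}.$$
As $\zeta$ is arbitrary, Theorem 2 is proved. □

**Necessity in Theorem 3(a).** Suppose that for every $e>0$ we have $f(n)<n^e$ infinitely often. Take $r=z_2$, with dummy steps up to depth $H$. Let $L=n^\zeta$, where $0<\zeta(1+b)<1-\alpha$.

If $f=0$, use (A), and the second condition of Lemma 11 is automatic. Otherwise use (B). Then $Mg^2\ge cn^{\zeta(\alpha+b)}$, so that condition holds for infinitely many $n$. In both cases the first condition holds for large $n$, and the exceptional probability tends to $0$. Hence $\mathcal E_H(n)\ge cn^{-\zeta}$ infinitely often, for arbitrarily small $\zeta$. □

## 9 Finitely Many Outcomes

We prove Theorem 4. Put $\delta=\varepsilon/(4H)$, $\pi_0=1$ and $\pi_{h+1}=\pi_h^B\kappa^{HN^2}$. We claim that in the merged variant a decision node $z$ of height $h$ holds $V^*(z)-3h\delta$ with probability at least $\pi_h$. This is clear for leaves. Let $z$ have height $h+1$, and put $v=V^*(z)-(3h+2)\delta$.

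**First step: a new child holds $v$ with probability at least $\kappa\pi_h^B$.** Its action is $\delta$-optimal with probability at least $\theta\delta^p$. Given the action, the subtrees of its possible successors are independent of each other and of the sequence of simulator outcomes. Require that each successor $z'$ hold $V^*(z')-3h\delta$, and that the values of the successive outcomes satisfy the event of Lemma 2. The child then holds $v$.

**Second step: the first $N$ rewards of a new child are all at least $v$ with probability at least $\kappa^{HN}$.** Creating the child and running these episodes takes at most $HN$ sampler calls and $HN$ simulator calls. Given the past, a sampler call loses at most $\delta$ of optimal value with probability at least $\theta\delta^p$. By Lemma 2, a simulator call does so with probability at least $\delta$. If all calls do so, each of these rewards is at least $V^*(z)-2(h+1)\delta\ge v$.

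**Third step: induction.** Require the first event for child $1$, and the second for children $2,\dots,N$. This has probability at least $\pi_{h+1}$, and it gives $S_n(z)\ge nv$ for $n\le N$. By Corollary 1(ii), $z$ holds $v-\delta$. This proves the claim.

By the first step, a new child of the root holds $V^*(r)-3H\delta$ with probability at least $\pi_H$, where
$$\log(1/\pi_H)\le H^2B^{H-1}N^2\log(1/\kappa)\le B^{H-1}(H/\varepsilon)^{C'}\log(2/\theta)$$
and $C'$ depends only on $\alpha,f,p$.

All transitions are freshly drawn, so $V^*$ is a supermartingale along each episode. Each reward obtained through a random node $w$ thus has conditional mean at most $V^*(w)$. By Hoeffding's inequality, random nodes satisfy Up with absolute constants. Hence (5) holds with error $3H\delta=3\varepsilon/4$, with $\pi=\pi_H$, and with constants depending only on $\alpha$ and $f$.

If the exponent in the statement of the theorem is large enough, the additive term in (5) is at most $\varepsilon/4$, and $\pi_H\lfloor\ell^\alpha\rfloor\ge\ell^{\alpha/2}$. The right side of (5) is then at most $1/n$. □

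## 10 Conclusion

The first question of [2] has an answer in two parts. Exponentially sure consistency needs no exploration bonus, and neither does a polynomial rate on a process with an action gap. A polynomial rate that is uniform under (R) does require a polynomial bonus, and Theorem 2 gives the exact cost of keeping the logarithm. The second question has a positive answer for every process that stops uniformly.

The proofs also locate the cause of the slow rate. At a widened random node, the number of successors that must all be lucky grows with the time each needs to converge. This costs one exponential per layer. When the number of successors is bounded, the tower disappears.

Three limitations remain.

1. The hard process in Theorem 2 depends on $n$, as is usual for worst-case rates. Theorem 3(b) shows that this cannot be avoided among processes with an action gap.
2. We do not know whether uniform stopping can be weakened to almost sure stopping under every strategy.
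3. The results are asymptotic or carry large constants, so they do not say which bonus is best at a practical budget.

## References

1. J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410, 2009.
2. D. Auger, A. Couëtoux, and O. Teytaud. Continuous upper confidence trees with polynomial exploration – consistency. In *ECML PKDD*, 2013.
3. M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In *NeurIPS*, 2020.
4. P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. In *UAI*, 2007.
5. A. Couëtoux, J.-B. Hoock, N. Sokolovska, O. Teytaud, and N. Bonnard. Continuous upper confidence trees. In *LION*, 2011.
6. T. Dam. Power mean estimation in stochastic continuous Monte Carlo tree search. arXiv:2609.06489.
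7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
8. M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.
9. L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, 2006.
10. D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.
11. W. Mao, K. Zhang, Q. Xie, and T. Başar. POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. In *NeurIPS*, 2020.
12. L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
13. D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.
14. Z. Sunberg and M. Kochenderfer. Online algorithms for POMDPs with continuous state, action, and observation spaces. In *ICAPS*, 2018.
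15. Y. Wang, J.-Y. Audibert, and R. Munos. Algorithms for infinitely many-armed bandits. In *NIPS*, 2008.
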